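\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\U}{\mathsf U}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Act}{\operatorname{Activ-Cpl}}
\newcommand{\Dist}{\operatorname{Dist-Cpl}}
\newcommand{\step}[2]{\paragraph{\textit{Step #1: #2}}}

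\title{A Sharp Scaling Law for Active and Total Complexity\\ in Mixtures of Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of neural operators stores many experts and loads few of them on each query. We determine what this saving costs. Let the input be a Gaussian or log-concave random field whose independent coefficients have standard deviations of order $j^{-\alpha}$. With total size $T$, active size $A$ (router included) and $K$ experts per query, the optimal root-mean-square error for Lipschitz functionals is, up to constant factors,
\[
(\log T)^{-\alpha}\Bigl(\log K+\frac{\log A}{\log(e\log T/\log A)}\Bigr)^{-1/2},
\qquad (\log T)^{C}\le A\le T,\quad 1\le K\le A .
\]
For $K>1$ we assume that cancellation among the active experts is at most polynomial in $K$. We obtain the corresponding sharp law for operators with Sobolev-bounded outputs. The lower bounds allow arbitrary real weights, arbitrary linear encoders and decoders, and nonlinear routers fitted to the target. The upper bounds use binary nearest-centre trees. It follows that a mixture whose total size is polynomial in the optimal dense size still has exponential active size. Polynomial active size is attainable, but only by increasing the exponent in the curse of parametric complexity, and we identify the new exponent.
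\end{abstract}

\section{Introduction}

Neural operators (NOs) approximate maps between function spaces and serve as surrogates for differential equations \cite{ChenChen,Li,Kovachki}. For general Lipschitz targets their size must be exponential in a power of $1/\eps$, where $\eps$ is the accuracy \cite{LanthalerStuart,Lanthaler}. Kratsios, Furuya, Lara, Lassas and de Hoop \cite{MoNO} proposed to confine this growth to storage. Their \emph{mixture of neural operators} (MoNO) assigns each input to a leaf of a tree and evaluates only the expert kept there. They prove that experts of polynomial size suffice for uniform approximation of Lipschitz operators on a Sobolev ball.

That theorem leaves the price of routing open. Its router inspects every leaf, its baseline is one particular dense construction, and its number of experts is not matched by a lower bound. One would hope that a mixture can store roughly what the best dense model stores and read only a polynomial number of parameters on each query.

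This paper shows that the hope fails, and by exactly how much, when the error is averaged over a random input field. This is the criterion used to train and test neural operators, including in the experiments of \cite{MoNO}. We consider three resources: the total size $T$, the active size $A$, and the number $K$ of experts used together. The result is simplest for functionals and unrestricted $K$, where it reads
\[
\text{optimal error}\ \asymp\ (\log T)^{-\alpha}\,(\log A)^{-1/2}.
\]
The two factors have separate origins. Storage determines how many input coordinates the router can localize. Active size determines the order of the interactions between coordinates that can be recovered after localization.

\paragraph{Earlier complexity results.}
For dense models and product input measures, Lanthaler \cite{Lanthaler} proved that $\exp(c\eps^{-1/(\alpha+1)})$ bits are necessary. Adcock, Griebel and Maier \cite{AGM} characterized best Hermite approximation in Gaussian Sobolev norms. Statistical rates for Lipschitz operators are studied in \cite{AMP,Liu}. These works do not distinguish active from stored parameters. For mixtures in finite dimensions, Boix-Adser\`a and Rigollet \cite{BR} proved that linearly routed layers with many active experts cannot always be imitated by layers with few, and \cite{Mayaki} gives approximation and generalization bounds in terms of active size. Scaling laws for routed language models have been fitted empirically \cite{Clark,Krajewski}. We know of no earlier matching bounds for operator approximation as a joint function of active and total size.

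\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item We determine the minimax error, up to constants, as a function of $(A,T,K)$, for every algebraic input spectrum and every output smoothness (Theorem~\ref{thm:main}).
\item We show that routing cannot give both polynomial active size and near-optimal storage. For functionals, the best dense model has size $\exp(\Theta(\eps^{-1/(\alpha+1/2)}))$. A one-expert-per-query mixture of polynomial active size needs total size $\exp(\Theta(\eps^{-1/\alpha}))$ (Corollary~\ref{cor:price}).
\item We construct Lipschitz operators whose correlation with \emph{every} routing tree within the budget is exponentially small in the order of interaction. This gives the lower bounds (Proposition~\ref{prop:lower}).
\item We attain the law with two constructions. One is a tree of $\tanh$ neural operators. The other is a signed sum of trees with constant experts, and it shows that several active experts can be strictly better than one (Proposition~\ref{prop:upper}).
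\end{enumerate}

\paragraph{Perspective.}
The dense rate serves as our reference point. The main content is the dependence on $A$ and $K$. In particular, enlarging the active model always helps at the rate given above, so polynomial-size experts are one end of a continuous trade-off with storage.

\paragraph{Organization.}
Section~\ref{s:setup} defines the targets and the models. Section~\ref{s:main} states the scaling law and the two propositions behind it. Section~\ref{s:discussion} describes the proofs and the limits of the result. Appendix~\ref{s:proofs} contains the proofs, and Appendix~\ref{s:additional} two elementary reductions between architectures.

\section{Problem Setup and Architectures}\label{s:setup}

Let $D_i=[0,1]^{d_i}$, $\cX=L^2(D_1)$ and $\cY=L^2(D_2)$. Fix orthonormal bases $(\varphi_j)$ of $\cX$ and $(\psi_\ell)$ of $\cY$. Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$ and $\asymp$ depend only on the input measure and the output smoothness.

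\subsection{Input Measures and Target Classes}

The input measure $\mu$ is the law of
\[
u=\sum_{j\ge1}\sigma_j\xi_j\varphi_j,\qquad \sigma_j\asymp j^{-\alpha},\qquad \alpha>\tfrac12 .
\]
The $\xi_j$ are independent, with mean zero, variance one and log-concave densities. Gaussian fields are included. So are uniform coefficients, for which $\mu$ is supported in a Sobolev ball when $\alpha$ is large enough and $(\varphi_j)$ is a Fourier basis. We use three standard facts \cite[Section 5]{LV}: the density of $\xi_j$ is unimodal, it is at most $1$, and
\begin{equation}\label{eq:tail}
\PP(|\xi_j|>t)\le e^{1-t}\qquad(t\ge0).
\end{equation}
We write $x_j=\langle u,\varphi_j\rangle$, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu;\cY)$.

For $0<\beta<\infty$, the target class is
\[
\cG_\beta=\Bigl\{G^+:\cX\to\cY\ :\ G^+\text{ is $1$-Lipschitz},\ \ \sup_u\sum_{\ell\ge1}\ell^{2\beta}\langle G^+(u),\psi_\ell\rangle^2\le1\Bigr\}.
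\]
For a Fourier basis ordered by frequency and $\beta=s_2/d_2$, the second condition bounds the periodic $H^{s_2}$ norm of the output. This is the type of hypothesis made in \cite{MoNO,AMP}. The class $\cG_\infty$ consists of the maps $g\,\psi_1$ with $g:\cX\to[-1,1]$ $1$-Lipschitz; we call these \emph{functionals}. Expressions in $\beta$ are read as limits when $\beta=\infty$.

\subsection{Neural Network and Neural Operator Models}

To keep the lower bounds independent of the architecture, we count elementary operations.

\begin{definition}[Blocks and experts]
A \emph{block} of size $W\ge1$ is a list of $W$ real functions on $\cX$, called gates. Each gate is a real constant, a measurement $\langle u,\varphi\rangle$ with arbitrary $\varphi\in\cX$, or the result of applying to earlier gates one of
\[
+,\quad -,\quad \times,\quad \div\ (\text{with }t/0=0),\quad \exp,\quad \mathbf 1_{(0,\infty)} .
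\]
An \emph{expert} of size $W$ is a map $u\mapsto\sum_{i\le W}g_i(u)v_i$, where the $g_i$ are the gates of a block and the $v_i\in\cY$ are arbitrary.
\end{definition}

A ReLU, $\tanh$ or softmax network between a linear encoder and a linear decoder is an expert, of size polynomial in its parameter count. A Fourier neural operator with such activations, evaluated on a grid, is also an expert, of size polynomial in its parameter count and the grid size. Weights are unrestricted real numbers. Our upper bounds need only the \emph{$\tanh$ neural operators}
\begin{equation}\label{eq:NO}
u\longmapsto\sum_{\ell\le M}h_\ell(x_1,\dots,x_N)\,\psi_\ell,\qquad h:\R^N\to\R^M\ \text{a $\tanh$ network}.
\end{equation}
This is the form of the experts built in the proof of \cite[Proposition 3.3]{MoNO}.

\subsection{Mixtures of Neural Operators}

\begin{definition}[Head]
A \emph{head} is a finite rooted tree with an expert at each leaf and a block at each internal node. The block has a separate score gate for each child. An input starts at the root and moves to the first child of maximal score until it reaches a leaf, whose expert gives the output. The \emph{cell} of a leaf is the set of inputs that reach it. The \emph{active size} of the head is the largest sum of sizes along a root-to-leaf path. Its \emph{total size} is the sum of sizes over all nodes.
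\end{definition}

This is a hard-gated hierarchical mixture \cite{JJ}. Routing by nearest centre uses the scores $2\langle u,f_i\rangle-\|f_i\|^2$. In particular, the test $x_j>t$ compares the two centres $(t\pm1)\varphi_j$. The nearest-leaf rule of \cite{MoNO} is a head of height one. Its active size is at least its number of experts, because we charge for the router.

\begin{definition}[Mixture of neural operators]
A \emph{MoNO of granularity $K\ge1$} is a sum $G=\sum_tG_t$ of at most $K$ heads in $L^2(\mu;\cY)$ such that
\begin{equation}\label{eq:cancel}
\sum_t\|G_t\|_\mu\le K\|G\|_\mu .
\end{equation}
We write $\Act(G)$ and $\Dist(G)$ for the sums of the active and total sizes of its heads.
\end{definition}

Each query evaluates at most $K$ experts. Input-dependent mixing weights can be computed inside the experts. Condition \eqref{eq:cancel} is automatic for one head, and it holds whenever no head has larger norm than the sum. Replacing $K$ in \eqref{eq:cancel} by $K^p$, for fixed $p\ge1$, changes only the constants below. The quantity of interest is
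\[
\cE_\beta(A,T,K)=\sup_{G^+\in\cG_\beta}\ \inf\bigl\{\|G^+-G\|_\mu:\ G\text{ has granularity }K,\ \Act(G)\le A,\ \Dist(G)\le T\bigr\}.
\]
The trees, routers, encoders, decoders and weights may all depend on $G^+$.

\section{Main Results}\label{s:main}

\paragraph{Theorem overview.}
The error is governed by a resolution $S$, which is the number of coordinates that routing can localize, and an interaction order $\kappa$. For operators, the output smoothness also limits how many output coordinates can be difficult at the same time.

\paragraph{Scaling parameters.}
Set
\begin{equation}\label{eq:params}
S=\log T,\qquad
\kappa=\log K+\frac{\log A}{\log(eS/\log A)},\qquad
\tau=S^{-\alpha}\kappa^{-1/2},
\end{equation}
and
\[
\Psi(\tau,S)=\min\bigl\{\tau^{2\beta/(2\beta+1)},\ \tau\sqrt S\bigr\}.
\]

\begin{theorem}[Scaling law for MoNOs]\label{thm:main}
Let $\mu$ be as in Section~\ref{s:setup} and let $\beta\in(0,\infty]$. There are constants $C_0,T_0$ such that
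\[
\cE_\beta(A,T,K)\asymp\Psi(\tau,S)
\]
whenever $T\ge T_0$, $(\log T)^{C_0}\le A\le T$ and $1\le K\le A$. In particular, $\cE_\infty(A,T,K)\asymp\tau$. The upper bound is attained with binary nearest-centre routing and experts of the form \eqref{eq:NO}.
\end{theorem}

\begin{proof}
See Appendix~\ref{p:main}.
\end{proof}

Let $P(\eps)$ be the least $P$ such that every $G^+\in\cG_\beta$ is within $\eps$ of a single expert of size at most $P$. This is the optimal dense size. Define
\[
r_{\rm dense}=\min\Bigl\{\frac{2\beta+1}{(2\alpha+1)\beta},\ \frac1\alpha\Bigr\},\qquad
r_{\rm routed}=\min\Bigl\{\frac{2\beta+1}{2\alpha\beta},\ \frac2{2\alpha-1}\Bigr\}.
\]
We have $r_{\rm routed}>r_{\rm dense}$ for all $\alpha$ and $\beta$.

\begin{corollary}[The price of a small active model]\label{cor:price}
The following hold as $\eps\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\log P(\eps)\asymp\eps^{-r_{\rm dense}}$.
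\item Fix a sufficiently large $p$ and let $A=\eps^{-p}$. The least $T$ with $\cE_\beta(A,T,1)\le\eps$ satisfies $\log T\asymp\eps^{-r_{\rm routed}}$, with constants also depending on $p$. For every $K\le A$, the least $T$ satisfies $\log T=\eps^{-r_{\rm routed}+o(1)}$.
\item Fix $\lambda\ge1$. If $K\le A\le P(\eps)^\lambda$ and $\cE_\beta(A,P(\eps)^\lambda,K)\le\eps$, then
\[
A\ge P(\eps)^{c\lambda^{-2\alpha}},
\]
where $c>0$ does not depend on $\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $A=T$ and $K=1$. Then $\kappa=S$ and $\Psi=S^{-1/r_{\rm dense}}$. An expert is a head with one node, and a head of total size $T$ is an expert of size $O(T^2)$ by Appendix~\ref{s:additional}.

(ii) By monotonicity in $T$, it suffices to consider $S$ between two fixed positive powers of $1/\eps$. For $K=1$ we then have $\kappa\asymp1$ and $\Psi\asymp S^{-1/r_{\rm routed}}$. For general $K\le A$ we have $1\lesssim\kappa\lesssim\log(1/\eps)$.

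(iii) Put $S_0=\log P(\eps)$ and $\tau_0=S_0^{-\alpha-1/2}$, so that $\Psi(\tau_0,S_0)\asymp\eps$ and $S=\lambda S_0$. Increase $A$ to $S^{C_0}$ if it is smaller. For $z\ge1$,
\[
\Psi(z\tau_0,\lambda S_0)\ge z^{2\beta/(2\beta+1)}\Psi(\tau_0,S_0).
\]
The theorem therefore forces $\tau\lesssim\tau_0$, which gives $2\log A\ge\kappa\gtrsim\lambda^{-2\alpha}S_0$. For small $\eps$ this exceeds $2C_0\log S$, so $A$ was not increased.
\end{proof}

Table~\ref{tab:law} lists the solutions of $\tau\asymp\eps$ for functionals. Its last row shows that the dependence on $\lambda$ in part (iii) is optimal. Its middle row shows that several active experts reduce the necessary storage by more than any fixed power.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Quantity} & \textbf{One expert} ($K=1$) & \textbf{Many experts} ($K=A$)\\
\midrule
Error at budget $(A,T)$ & $(\log T)^{-\alpha}\sqrt{\frac{\log(e\log T/\log A)}{\log A}}$ & $(\log T)^{-\alpha}(\log A)^{-1/2}$\\
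Least $\log T$ when $A=\eps^{-p}$ & $\eps^{-1/\alpha}$ & $\bigl(\eps^2\log(1/\eps)\bigr)^{-1/(2\alpha)}$\\
Least $\log A$ when $T=P(\eps)^\lambda$ & $\lambda^{-2\alpha}\log\lambda\cdot\log P(\eps)$ & $\lambda^{-2\alpha}\log P(\eps)$\\
\bottomrule
\end{tabular}
\caption{Sharp orders for Lipschitz functionals, where $\log P(\eps)\asymp\eps^{-2/(2\alpha+1)}$. The numbers $p$ and $\lambda$ are fixed and sufficiently large, and $\eps\downarrow0$. Constants in the last row do not depend on $\lambda$.}
\label{tab:law}
\end{table}

The theorem follows from two statements with free parameters.

\begin{proposition}[Routed approximation]\label{prop:upper}
There is $C=C(\mu)$ with the following property. Let $n\ge2$, $M\ge1$ and $0\le k\le n$ be integers, and let $G^+\in\cG_\beta$. The bounds
\begin{equation}\label{eq:upper}
\|G^+-G\|_\mu\le C\Bigl((M+1)^{-\beta}+n^{-\alpha}\sqrt{\frac{\min\{M,n\}}{k+1}}\Bigr),\qquad \Dist(G)\le e^{Cn}M^C
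\end{equation}
are attained by each of the following models, with binary nearest-centre routing:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item one head with experts of the form \eqref{eq:NO} and $\Act(G)\le(nMB_k)^C$, where $B_k=(30n/k)^k$ and $B_0=1$;
\item if $k\ge1$, a MoNO of granularity $324^k$ with constant experts and $\Act(G)\le324^k(nM)^C$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\begin{proposition}[Operators that resist routing]\label{prop:lower}
There are an absolute constant $C_*$ and $c_*=c_*(\mu)>0$ with the following property. Let $k\ge1$, $m\ge2^{26}$, $n=km$ and $1\le M\le n$ be integers. Suppose that $A,T,K\ge1$ satisfy
\begin{equation}\label{eq:hyp}
2^k\ge2^{10}K^2,\qquad T\le e^{n/512},\qquad m^{k/8}\ge C_*A^4n^6 .
\end{equation}
For every $0<s\le c_*n^{-\alpha}k^{-1/2}$ there is a $1$-Lipschitz map $G^+:\cX\to\operatorname{span}\{\psi_1,\dots,\psi_M\}$ with $\sup_u\|G^+(u)\|\le200\,s\sqrt M$ such that
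\[
\|G^+-G\|_\mu\ge\tfrac12s\sqrt M
\]
for every MoNO $G$ of granularity $K$ with $\Act(G)\le A$ and $\Dist(G)\le T$.
\end{proposition}

\begin{proof}
See Appendix~\ref{p:lower}.
\end{proof}

\section{Proof Strategy and Discussion}\label{s:discussion}

For the upper bound, a router with $e^{O(n)}$ leaves locates every coordinate to precision about $n^{-\alpha}$. Inside a cell, the Poincar\'e inequality shows that interactions of order greater than $k$ contribute a factor $k^{-1/2}$ to the error. One expert can store all interactions of order at most $k$, at cost $(n/k)^{O(k)}$. Alternatively, $2^{O(k)}$ heads can each refine a random set of coordinates, and a signed sum of their outputs recovers the low-order interactions. These two costs give the two terms of $\kappa$. The orthogonal decomposition, and the description of a noise operator as an average of conditional expectations, are standard in the analysis of product spaces \cite{ODonnell}.

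For the lower bound, we split $n$ coordinates into $k$ groups and apply a Gaussian random matrix to the tensor product of their trigonometric features. Trigonometric polynomials give related lower bounds for random-feature networks in \cite{Hsu}. The passage from a product measure to a cube is used in \cite{Lanthaler}.

\paragraph{What the spectral lemma contributes.}
A router fitted to the target could try to choose cells on which the target is simple. Lemma~\ref{lem:spectrum} rules this out. On \emph{every} set of probability at least $e^{-n/256}$, all but an $O(2^{-k})$ fraction of the energy of the tensor features lies in very small eigenvalues. For linear features, the principle that large cells have covariance of high rank appears in \cite{BR}. We need it for tensors of growing order and with exponentially small loss. That precision implies that each head is almost orthogonal to the target, so the same argument handles sums of heads.

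\paragraph{Making the target Lipschitz.}
The random tensor polynomial has gradient of order $\sqrt k$ at typical points, but it may be steeper on a small set. Lemma~\ref{lem:lip} removes that set by a high-dimensional form of Lipschitz truncation; compare \cite{Hajlasz}. This is what allows bounds that match without logarithmic losses.

\paragraph{Scope of the law.}
The theorem concerns mean-square error, whereas the theorem of \cite{MoNO} concerns uniform error. It is a minimax statement: the hard operator depends on the budget, and particular equations may be far easier. We have not optimized constants, and we do not address training.

We do not know whether \eqref{eq:cancel} can be dropped for large $K$. The question resembles lower bounds for linear data structures with unrestricted coefficients \cite{DGW}. For bounded $K$ the condition is unnecessary, by Appendix~\ref{s:additional}. The lower bound uses the number of heads only through \eqref{eq:cancel}, so the gain from granularity requires cancellation between heads. Multilayer mixtures, in which later routers read the outputs of shared earlier experts, are covered only after being unfolded into trees, and this can increase their total size.

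\appendix
\section{Detailed Proofs}\label{s:proofs}

We use the following published results.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Suppose that a $\{0,1\}$-valued function of an input and $d$ real parameters is computed in at most $t$ steps, each an arithmetic operation, an exponential, a jump conditioned on a comparison, or an output. Then the resulting class has VC dimension $O(t^2d^2)$. See \cite{KM} and \cite[Theorem 8.14]{AB}.
\item Let a class of $[0,1]$-valued functions have pseudo-dimension at most $V$. For every probability measure and $0<\rho\le1$, it has a $\rho$-net in $L^1$, consisting of members of the class, of cardinality at most $e(V+1)(2e/\rho)^V$ \cite{Haussler}.
\item A Lipschitz map from a subset of $\R^n$ to $\R^M$ extends to $\R^n$ with the same Lipschitz constant \cite{Kirszbraun}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{p:upper}

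\step{1}{Reduction to finite dimensions}
Let $N=\lceil n^{(2\alpha+1)/(2\alpha-1)}\rceil$. Define $f:\R^N\to\R^M$ by averaging the first $M$ coefficients of $G^+(u)$ over the coordinates $x_j$, $j>N$. Then $f$ is $1$-Lipschitz and $|f|\le1$. Identify $f$ with the operator $\sum_{\ell\le M}f_\ell\psi_\ell$. We have $\|f\|_\mu\le\|G^+\|_\mu$ and
\begin{equation}\label{eq:trunc}
\|G^+-f\|_\mu\le(M+1)^{-\beta}+\Bigl(2\sum_{j>N}\sigma_j^2\Bigr)^{1/2}\lesssim(M+1)^{-\beta}+n^{-\alpha-1/2}.
\end{equation}

Fix $\alpha'\in(1/2,\alpha)$. For $j\le N$ put
\[
\delta_j=n^{-\alpha}\min\{1,(n/j)^{\alpha'}\},\qquad w_j=\bigl\lceil2\log_2\max\{1,j/n\}\bigr\rceil .
\]
Comparison with integrals gives
\begin{equation}\label{eq:weights}
\sum_j2^{-w_j}\le2n,\qquad \max_j(1+w_j)\delta_j^2\lesssim n^{-2\alpha},\qquad \sum_j(1+w_j)\delta_j^2\lesssim n^{1-2\alpha}.
\end{equation}

\step{2}{The coarse router}
Partition the $j$th axis into the intervals $\delta_j[i-\frac12,i+\frac12)$, $i\in\mathbb Z$, and let $p_{j,i}$ be their probabilities. Products of these intervals are the \emph{coarse cells}. The cell with index $q\in\mathbb Z^N$ has probability $p(q)=\prod_jp_{j,q_j}$. With $t_j=\delta_j/\sigma_j$, \eqref{eq:tail} gives $p_{j,i}\le e^{1-(|i|-1/2)t_j}$ for $i\ne0$. Hence
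\[
\sum_ip_{j,i}^{1/2}\le1+Ce^{-t_j/4}(1+t_j^{-1}).
\]
For $j\le n$ we have $t_j\gtrsim(j/n)^\alpha$, so the logarithm of this sum is at most $C+\alpha\log(n/j)$. For $j>n$ we have $t_j\gtrsim(j/n)^{\alpha-\alpha'}$, so the logarithm is at most $C\exp(-c(j/n)^{\alpha-\alpha'})$. Summing over $j$ yields $\sum_qp(q)^{1/2}\le e^{C_1n}$ for a constant $C_1$.

Call a coarse cell \emph{typical} if $p(q)\ge e^{-2(C_1+1)n}$. There are at most $e^{2(C_1+1)n}$ typical cells. Their union $\Omega$ satisfies
\begin{equation}\label{eq:atypical}
\mu(\Omega^c)\le e^{-(C_1+1)n}\sum_qp(q)^{1/2}\le e^{-n}.
\end{equation}
The bound on $p_{j,i}$ also shows that $|q_j|\lesssim n^{1+\alpha}$ for typical $q$.

The router compares each $x_j$ in turn with the $O(n^{1+\alpha})$ grid points in this range. As soon as the answers exclude all typical cells, it stops at a leaf with expert $0$. Otherwise it identifies a typical cell. Its depth is $O(Nn^{1+\alpha})$. Every internal node lies on the path to a typical cell, so the tree has $e^{O(n)}$ nodes.

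\step{3}{An energy estimate}
Let $p$ be a unimodal probability density on an interval of length $h$, with distribution function $\Phi$. For Lipschitz $g$,
\begin{equation}\label{eq:poincare}
\operatorname{Var}_p(g)\le h^2\int|g'|^2p .
\end{equation}
To see this, put $w=\Phi(1-\Phi)$. Unimodality gives $w\le hp$ almost everywhere. Since $\Phi(s\wedge t)(1-\Phi(s\vee t))\le\sqrt{w(s)w(t)}$,
\[
\operatorname{Var}_p(g)=\iint g'(s)g'(t)\,\Phi(s\wedge t)\bigl(1-\Phi(s\vee t)\bigr)\,ds\,dt\le\Bigl(\int|g'|\sqrt w\Bigr)^2\le h\int|g'|^2w .
\]

Bisect each coarse interval of axis $j$ successively $\ell$ times. Let $\Pi_{j,\ell}$ be conditional expectation, in the variable $x_j$ alone, with respect to the resulting partition. Put $\Delta_{j,0}=\Pi_{j,0}$ and $\Delta_{j,\ell}=\Pi_{j,\ell}-\Pi_{j,\ell-1}$ for $\ell\ge1$. For $\nu\in\mathbb N_0^N$ define
\[
\Delta_\nu=\prod_j\Delta_{j,\nu_j},\qquad \deg\nu=\sum_{j:\,\nu_j\ge1}(\nu_j+w_j).
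\]
The $\Delta_\nu$ are mutually orthogonal projections that sum to the identity. A unimodal density stays unimodal on a subinterval, so \eqref{eq:poincare} gives, for $\ell\ge1$,
\[
\|\Delta_{j,\ell}f\|_\mu^2\le\|f-\Pi_{j,\ell-1}f\|_\mu^2\le4^{1-\ell}\delta_j^2\|\partial_jf\|_\mu^2 .
\]
Almost everywhere, $|\partial_jf|\le1$ and $\sum_j|\partial_jf|^2\le M$. By \eqref{eq:weights},
\begin{equation}\label{eq:energy}
\begin{aligned}
\cI:=\sum_\nu\deg\nu\,\|\Delta_\nu f\|_\mu^2
&=\sum_j\sum_{\ell\ge1}(\ell+w_j)\|\Delta_{j,\ell}f\|_\mu^2\\
&\le2\sum_j(1+w_j)\delta_j^2\|\partial_jf\|_\mu^2\lesssim n^{-2\alpha}\min\{M,n\}.
\end{aligned}
\end{equation}

\step{4}{One head}
Let $f_k=\sum_{\deg\nu\le k}\Delta_\nu f$. Then $\|f-f_k\|_\mu^2\le\cI/(k+1)$. For $k\ge1$, take $z=k/(2n)\le\frac12$. By \eqref{eq:weights},
\[
\#\{\nu:\deg\nu\le k\}\le z^{-k}\prod_j\Bigl(1+\sum_{\ell\ge1}z^{\ell+w_j}\Bigr)\le z^{-k}e^{4zn}=(2e^2n/k)^k .
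\]
On a coarse cell, each $\Delta_\nu f$ with $\deg\nu\le k$ is a combination of at most $2^k$ indicators of boxes, with coefficients in $\R^M$. Within that cell, each box is described by at most $2k$ threshold tests. Thus $f_k$ is a combination of at most $B_k$ such indicators. This also holds for $k=0$.

Replace each threshold test by the function $\frac12(1+\tanh(\omega\,\cdot))$ of the corresponding affine form. Replace a conjunction of $r$ tests by the same function of their sum minus $r-\frac12$. This gives a $\tanh$ network with two hidden layers and size at most $(nMB_k)^C$. As $\omega\to\infty$, it converges boundedly and almost everywhere on the cell to $f_k$. Attach these networks to the typical leaves. The resulting head is arbitrarily close to $\mathbf 1_\Omega f_k$, and
\[
\|f-\mathbf 1_\Omega f_k\|_\mu^2\le\frac{\cI}{k+1}+e^{-n}.
\]
With \eqref{eq:trunc}, \eqref{eq:energy} and $k\le n$, this proves the error bound in \eqref{eq:upper}. The size bounds follow from Step 2 and $B_k\le30^n$. This proves (a).

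\step{5}{Many heads}
Let $k\ge1$. For $0<\rho\le\frac12$, let $L=(L_j)$ have independent entries in $\mathbb N_0$ with $\PP(L_j\ge\ell)=\rho^{\ell+w_j}$ for $\ell\ge1$. Put $\Pi_L=\prod_j\Pi_{j,L_j}=\sum_{\nu\le L}\Delta_\nu$. Then
\[
R_\rho:=\E\,\Pi_L=\sum_\nu\rho^{\deg\nu}\Delta_\nu .
\]
Consider the polynomial
\[
Q(y)=\PP\bigl(\operatorname{Bin}(2k-1,y)\ge k\bigr)=\sum_{i=k}^{2k-1}c_iy^i .
\]
Expanding the binomial sum gives $\sum_i|c_i|\le3^{2k-1}\le9^k$. Markov's inequality for the number of failures gives $0\le1-Q(y)\le\min\{1,2(1-y)\}$ on $[0,1]$. Set $\rho_i=2^{-i/k}\le\frac12$. The operator $R=\sum_ic_iR_{\rho_i}$ multiplies $\Delta_\nu f$ by $Q(2^{-\deg\nu/k})$. Therefore
\[
\|f-Rf\|_\mu^2\le\sum_\nu\frac{2\deg\nu}k\|\Delta_\nu f\|_\mu^2=\frac{2\cI}k .
\]

For each $i$, draw $r=k\,81^k$ copies $L^{i,t}$ of $L$ with parameter $\rho_i$, all independent. Put
\[
\hat f=\sum_{i=k}^{2k-1}\sum_{t=1}^r\frac{c_i}r\,\Pi_{L^{i,t}}f .
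\]
There are $k^2\,81^k\le324^k$ terms, and $\E\hat f=Rf$. Since $\|\Pi_Lf-\Delta_0f\|_\mu^2\le\cI$ for every $L$, independence gives
\[
\E\|\hat f-Rf\|_\mu^2\le\frac{\cI}r\sum_ic_i^2\le\frac{\cI}k .
\]
Next,
\[
\E(3/2)^{L_j}\le1+\tfrac13\,2^{-w_j}\sum_{\ell\ge1}(3/4)^\ell=1+2^{-w_j}.
\]
The probability that some sample has $\sum_jL_j>25n$ is thus at most $324^ke^{2n}(2/3)^{25n}<\frac12$. Hence we can fix samples such that $\|\hat f-Rf\|_\mu^2\le2\cI/k$ and $\sum_jL^{i,t}_j\le25n$ for all $i,t$.

Each term $\mathbf 1_\Omega\,(c_i/r)\Pi_{L^{i,t}}f$ is a head with constant experts: follow the coarse router, then make at most $25n$ bisections. It has active size at most $(nM)^C$ and total size at most $e^{Cn}M$. The sum $G=\mathbf 1_\Omega\hat f$ satisfies $\|f-G\|_\mu^2\lesssim\cI/k+e^{-n}$, which gives \eqref{eq:upper}.

It remains to check \eqref{eq:cancel}. The norms of the heads sum to at most $9^k\|G^+\|_\mu$. If $\|G^+-G\|_\mu\le\frac12\|G^+\|_\mu$, this is at most $2\cdot9^k\|G\|_\mu\le324^k\|G\|_\mu$. Otherwise we use the zero model, whose error is at most twice that of $G$. This proves (b). \qed

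\subsection{Tensor Features on a Cell}\label{p:spectrum}

In the next three subsections, $m\ge2^{26}$, $n=km$, $\eta=2^{-k}$ and $\sD=(2m)^k$. Let $\U$ be the uniform probability measure on $\Theta=[0,2\pi]^n$. Split $\theta\in\R^n$ into groups $\theta^1,\dots,\theta^k\in\R^m$, and define the unit vectors
\[
y_b=m^{-1/2}\bigl(\cos\theta^b_j,\ \sin\theta^b_j\bigr)_{j\le m}\in\R^{2m},\qquad
\chi(\theta)=y_1\otimes\cdots\otimes y_k\in\R^{\sD}.
\]
Under $\U$, we have $\E\chi\chi^\top=I/\sD$. The inequality $1-\prod_bc_b\le\sum_b(1-c_b)$ for $c_b\in[-1,1]$, applied to $c_b=\langle y_b,y_b'\rangle$, gives
\begin{equation}\label{eq:chilip}
|\chi(\theta)-\chi(\theta')|^2\le\sum_b|y_b-y_b'|^2\le\frac{|\theta-\theta'|^2}m .
\end{equation}

\begin{lemma}[Spectrum on a cell]\label{lem:spectrum}
Let $E\subseteq\Theta$ satisfy $\U(E)\ge e^{-n/256}$, and let $\E_E$ denote expectation under $\U(\,\cdot\,|E)$. The matrix $\Gamma=\E_E\chi\chi^\top$ has trace $1$. The sum of its eigenvalues exceeding $m^{-k/4}$ is at most $6\eta$.
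\end{lemma}

\begin{proof}
\emph{Step 1: Heavy directions.} Choose Borel versions of
\[
\Sigma_b=\E_E\bigl[y_by_b^\top\,\big|\,\theta^1,\dots,\theta^{b-1}\bigr]
\]
that are everywhere positive semidefinite with trace $1$. Let $P_b$ project onto the eigenspaces of $\Sigma_b$ with eigenvalue greater than $128/m$. Then $P_b$ depends only on the earlier groups and has rank at most $m/128$. Put $h_b=|P_by_b|^2$.

We first work under $\U$. For a uniform angle $\vartheta$, the power series gives $\E e^{s\cos\vartheta}\le e^{s^2/4}$. Hence $\E\exp\langle w,\sqrt m\,y_b\rangle\le e^{|w|^2/4}$. For a fixed projection $P$ and an independent standard Gaussian vector $Z$,
\[
\E\exp\bigl(\tfrac m2|Py_b|^2\bigr)=\E\exp\langle PZ,\sqrt m\,y_b\rangle\le\E e^{|PZ|^2/4}=2^{\operatorname{rank}(P)/2}.
\]
Conditioning successively on the groups gives $\E_\U\exp(\frac m2\sum_bh_b)\le2^{n/256}$. Consequently,
\begin{equation}\label{eq:heavy}
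\U\Bigl(\sum_bh_b>\frac k{32}\ \Big|\ E\Bigr)\le e^{n/256}\,2^{n/256}\,e^{-n/64}\le e^{-n/128}\le\eta .
\end{equation}

\emph{Step 2: Splitting the tensor.} For $J\subseteq\{1,\dots,k\}$, let $\chi_J=z_1\otimes\cdots\otimes z_k$, where $z_b=(I-P_b)y_b$ for $b\in J$ and $z_b=P_by_b$ otherwise. At each point the $\chi_J$ are mutually orthogonal and sum to $\chi$. Write
\[
\chi=\chi'+\chi'',\qquad \chi'=\sum_{|J|<k/2}\chi_J,\qquad \chi''=\sum_{|J|\ge k/2}\chi_J .
\]
Suppose that $\sum_bh_b\le k/32$ and $p=k-|J|>k/2$. The arithmetic--geometric mean inequality gives
\[
|\chi_J|^2\le\prod_{b\notin J}h_b\le\Bigl(\frac k{32p}\Bigr)^p\le4^{-k}.
\]
So $|\chi'|^2\le\eta$ on this event. Since $|\chi'|\le1$ everywhere, \eqref{eq:heavy} yields $\E_E|\chi'|^2\le2\eta$.

Under $\E_E$, the conditional expectation of $z_bz_b^\top$ given the earlier groups is at most $(128/m)I$ for $b\in J$, and at most $I$ otherwise. Tensoring with a positive semidefinite matrix preserves these inequalities. Integrating out the groups from last to first therefore gives $\E_E\chi_J\chi_J^\top\preceq(128/m)^{|J|}I$. By Cauchy--Schwarz,
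\[
\E_E\,\chi''\chi''^\top\preceq2^k\sum_{|J|\ge k/2}\E_E\,\chi_J\chi_J^\top\preceq(2048/m)^{k/2}I .
\]

\emph{Step 3: Conclusion.} Let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalue greater than $m^{-k/4}$. Its rank is at most $m^{k/4}$. Since $\sqrt m\ge2^{13}$,
\[
\operatorname{tr}(P\Gamma)=\E_E|P\chi|^2\le2\,\E_E|\chi'|^2+2\,m^{k/4}(2048/m)^{k/2}\le4\eta+2\eta .\qedhere
\]
\end{proof}

Let $1\le M\le n$, and let $\Xi$ be an $M\times\sD$ matrix of independent standard Gaussian entries. Define the random map
\[
F(\theta)=\Xi\,\chi(\theta)\in\R^M .
\]

\begin{lemma}[One cell and one expert]\label{lem:smallball}
Let $k\ge2$. Fix $E$ as in Lemma~\ref{lem:spectrum} and a bounded measurable $g:\Theta\to\R^M$. Then
\[
\PP\bigl(\E_E|F-g|^2\le(1-7\eta)M\bigr)\le\exp(-m^{k/8}).
\]
\end{lemma}

\begin{proof}
Let $\gamma_0=m^{-k/4}$. Let $\gamma_i$, $i\ge1$, be the eigenvalues of $\Gamma$ in $(0,\gamma_0]$, with orthonormal eigenvectors $v_i$. Then $\sum_{i\ge1}\gamma_i\ge1-6\eta$ and $\sum_{i\ge1}\gamma_i^2\le\gamma_0$. The functions $\gamma_i^{-1/2}\langle v_i,\chi\rangle$ are orthonormal under $\E_E$. Bessel's inequality gives
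\[
\E_E|F-g|^2\ge\sum_{\ell\le M}\sum_{i\ge1}\bigl(\sqrt{\gamma_i}\,Z_{\ell i}-b_{\ell i}\bigr)^2,
\]
where the $Z_{\ell i}=(\Xi v_i)_\ell$ are independent standard Gaussians and the $b_{\ell i}$ are deterministic. For $t>0$,
\[
\E e^{-t(\sqrt\gamma Z-b)^2}\le(1+2t\gamma)^{-1/2}\le e^{-t\gamma+t^2\gamma^2}.
\]
By Markov's inequality, the probability in the lemma is at most $\exp(-M(t\eta-t^2\gamma_0))$. Take $t=\eta/(2\gamma_0)$. Since $m^{1/8}\ge8$,
\[
t\eta-t^2\gamma_0=m^{k/4}4^{-k-1}\ge m^{k/8}.\qedhere
\]
\end{proof}

\subsection{Lipschitz Truncation}\label{p:lip}

\begin{lemma}\label{lem:lip}
With probability at least $0.96$, there is a $24\sqrt k$-Lipschitz map $\tilde F:\R^n\to\R^M$ such that
\[
\sup|\tilde F|\le200\sqrt M,\qquad \|F-\tilde F\|_{L^2(\U)}\le\tfrac1{10}\sqrt M .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Regular points.} Call a pair $\theta,\theta'\in\R^n$ \emph{bad} if $|F(\theta)-F(\theta')|>4\sqrt k\,|\theta-\theta'|$. By \eqref{eq:chilip} and Gaussian concentration, a fixed pair is bad with probability at most
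\[
\PP(|Z|>4\sqrt n)\le e^{-9n/2}\le64^{-n},
\]
where $Z$ is standard Gaussian in $\R^M$. Put $r_i=2^i/n$ for $1\le i\le n$. Call $\theta\in\Theta$ \emph{regular} if, for every $i$, the points forming a bad pair with $\theta$ occupy at most a fraction $8^{-n}$ of the ball $B(\theta,r_i)\subset\R^n$. By Markov's inequality, a fixed point is irregular with probability at most $n8^{-n}$. With probability at least $0.99$, the irregular set therefore has $\U$-measure at most $100n8^{-n}$.

Let $\theta,\tilde\theta$ be regular points at distance $d$. Choose the least $i$ with $r_i\ge2d$; it exists because $d\le2\pi\sqrt n$. Then $r_i\le4\max\{d,1/n\}$. The ball $B(\theta,r_i/2)$ lies in both $B(\theta,r_i)$ and $B(\tilde\theta,r_i)$, and occupies a fraction $2^{-n}>2\cdot8^{-n}$ of each. It thus contains a point that forms a bad pair with neither centre. Hence
\begin{equation}\label{eq:regular}
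|F(\theta)-F(\tilde\theta)|\le6\sqrt k\,r_i\le24\sqrt k\max\{d,1/n\}.
\end{equation}

\emph{Step 2: Extension and clipping.} By \eqref{eq:regular}, $F$ is $24\sqrt k$-Lipschitz on a maximal $1/n$-separated set of regular points. Extend this restriction by (F3) to a map $F_0$ on $\R^n$. At every regular point, $|F-F_0|\le48\sqrt k/n\le1/100$.

Let $\pi$ be the metric projection onto the ball of radius $200\sqrt M$ in $\R^M$, and put $\tilde F=\pi\circ F_0$. Then
\[
\|\pi\circ F-\tilde F\|_{L^2(\U)}^2\le10^{-4}+400^2M\cdot100n8^{-n}\le M/400 .
\]
For each $\theta$ we have $\E|F(\theta)|^4\le3M^2$. With probability at least $0.97$, therefore, $\int|F|^4\,d\U\le100M^2$. The pointwise bound $|F-\pi\circ F|^2\le|F|^4/(200^2M)$ then gives $\|F-\pi\circ F\|_{L^2(\U)}^2\le M/400$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{p:lower}

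Note that \eqref{eq:hyp} implies $k\ge10$.

\step{1}{Passing to the cube}
Write $u=\sum_{j\le n}x_j\varphi_j+u'$, so that $x=(x_1,\dots,x_n)$ and $u'$ are independent. Let $\Phi_j$ be the distribution function of $x_j$, and put $\theta(x)=(2\pi\Phi_j(x_j))_{j\le n}$. Then $\theta(x)$ has law $\U$. Since the density of $x_j$ is at most $1/\sigma_j$, the map $\theta$ has Lipschitz constant $O(n^\alpha)$. The density is positive inside its support, which is an interval, so $\theta$ is a bijection up to null sets. We may therefore regard sets and functions of $x$ as sets and functions on $\Theta$.

Take a head with active size at most $A$ and total size at most $T$. Fix $u'$ and keep the first $M$ output coefficients. We call the resulting map of $x$ a \emph{sliced head}. It has at most $T$ leaves, and its measurements are affine functions of $x$. Scalar multiples of sliced heads are sliced heads, because the vectors $v_i$ can be rescaled.

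\step{2}{A finite net of cells and experts}
Put $H=e^n$ and $\rho=e^{-4n}$. Consider all pairs $(E,g)$, where $E$ is the cell of a leaf of a sliced head and $g$ is its expert, with each coordinate clipped to $[-H,H]$.

Such a pair is determined by the root-to-leaf path alone. The combinatorial type of the path consists of the gate types, the wiring, the division into blocks, the score gates and the chosen children. There are at most $(CA)^{CA}$ types. For a fixed type there are $O(An)$ real parameters: constants, coefficients of affine measurements, and the numbers $\langle v_i,\psi_\ell\rangle$ with $\ell\le M\le n$. Membership of $x$ in $E$, and each inequality $g_\ell(x)>t$, can be decided in $O(An)$ steps of the kind allowed in (F1). The indicators of cells, and each coordinate of the experts, therefore form classes of pseudo-dimension $O(A^4n^4)$.

Apply (F2) to these $M+1$ classes after rescaling. Take the product of the nets, and then the union over types. We obtain a deterministic family $\mathcal N$ of pairs $(E',g')$, with $g'$ taking values in $[-H,H]^M$, such that
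\[
\log|\mathcal N|\le C_2A^4n^6
\]
for an absolute constant $C_2$. For every $(E,g)$ there is $(E',g')\in\mathcal N$ with
\begin{equation}\label{eq:net}
\U(E\triangle E')\le\rho,\qquad \|g_\ell-g'_\ell\|_{L^1(\U)}\le\rho\quad(\ell\le M).
\end{equation}
The family does not depend on $u'$, since we have allowed all affine measurements.

\step{3}{Fixing the random matrix}
Take $C_*=C_2+3$. By Lemma~\ref{lem:smallball} and \eqref{eq:hyp}, with probability at least $1-e^{-3}$,
\begin{equation}\label{eq:allnet}
\int_{E'}|F-g'|^2\,d\U\ge(1-7\eta)M\,\U(E')\quad\text{for all }(E',g')\in\mathcal N\text{ with }\U(E')\ge e^{-n/256}.
\end{equation}
Also $\|F\|_{L^2(\U)}^2=\|\Xi\|_{\rm HS}^2/\sD$. By Chebyshev's inequality, with probability at least $1-2\cdot4^k/\sD\ge0.99$,
\begin{equation}\label{eq:norm}
(1-\eta)M\le\|F\|_{L^2(\U)}^2\le(1+\eta)M .
\end{equation}
Fix $\Xi$ for which \eqref{eq:allnet}, \eqref{eq:norm} and the conclusion of Lemma~\ref{lem:lip} all hold. Then $|F|\le\|\Xi\|_{\rm HS}\le\sqrt{2\sD M}\le H$ everywhere. In particular, clipping an expert to $[-H,H]^M$ does not increase its distance from $F$.

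\step{4}{Every head is almost orthogonal to $F$}
Let $h$ be a sliced head. Let $(E,g)$ come from one of its leaves, with $\U(E)\ge2e^{-n/256}$, and choose $(E',g')$ as in \eqref{eq:net}. Then $\U(E')\ge e^{-n/256}$, and
\[
\Bigl|\int_E|F-g|^2\,d\U-\int_{E'}|F-g'|^2\,d\U\Bigr|\le4H^2M\rho+4HM\rho\le8Me^{-2n}.
\]
By \eqref{eq:allnet},
\[
\int_E|F-h|^2\,d\U\ge(1-7\eta)M\,\U(E)-9Me^{-2n}.
\]
The remaining cells have total measure at most $2Te^{-n/256}$. Summing over cells, and using $T\le e^{n/512}$ and $n\ge2^{26}k$, we get
\[
\|F-h\|_{L^2(\U)}^2\ge M\bigl(1-7\eta-11Te^{-n/256}\bigr)\ge(1-8\eta)M .
\]
This holds for every scalar multiple of $h$. For square-integrable $h$, minimizing over the scalar and using \eqref{eq:norm} gives
\[
\langle F,h\rangle_{L^2(\U)}^2\le9\eta M\,\|h\|_{L^2(\U)}^2 .
\]
Now regard $F$ as the operator $u\mapsto\sum_{\ell\le M}F_\ell(\theta(x))\psi_\ell$, and likewise $\tilde F$. Integrate over $u'$ and apply Cauchy--Schwarz. Every square-integrable head $G_t$ with active size at most $A$ and total size at most $T$ satisfies
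\begin{equation}\label{eq:corr}
|\langle F,G_t\rangle_\mu|\le3\cdot2^{-k/2}\sqrt M\,\|G_t\|_\mu .
\end{equation}

\step{5}{The hard operator}
Set $G^+=s\tilde F$. Its Lipschitz constant is $O(s\sqrt k\,n^\alpha)$, which is at most $1$ for a suitable $c_*$. Its range and its uniform bound are as claimed.

The admissible MoNOs are closed under scalar multiplication. It therefore suffices to show that $\|\tilde F-G\|_\mu\ge\frac12\sqrt M$ for every admissible $G$. We have $\|\tilde F\|_\mu\le1.2\sqrt M$, so this is clear when $\|G\|_\mu>2\sqrt M$. Otherwise \eqref{eq:corr}, \eqref{eq:cancel} and \eqref{eq:hyp} give
\[
|\langle F,G\rangle_\mu|\le6K2^{-k/2}M\le M/4 .
\]
Hence
\[
\|F-G\|_\mu\ge\frac{\langle F,F-G\rangle_\mu}{\|F\|_\mu}\ge\frac{\frac34-\eta}{\sqrt{1+\eta}}\sqrt M\ge0.7\sqrt M .
\]
Subtracting $\|F-\tilde F\|_\mu\le0.1\sqrt M$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{p:main}

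Put $a=\log A$ and $\kappa_0=a/\log(eS/a)$, so that $\kappa=\log K+\kappa_0$. For $C_0\ge2$ and large $T$, the hypotheses imply
\[
1\le\kappa_0\le a\le S,\qquad \kappa\le2S,\qquad \tfrac12S^{-\alpha-1/2}\le\tau\le\Psi\le1,
\]
where $\Psi=\Psi(\tau,S)$.

\step{1}{The upper bound}
Let $M=\lceil\Psi^{-1/\beta}\rceil$. Then $M$ is at most a fixed power of $S$, and $(M+1)^{-\beta}\le\Psi$. Moreover,
\begin{equation}\label{eq:balance}
\tau\sqrt{\min\{M,S\}}\lesssim\Psi .
\end{equation}
This is clear if $\Psi=\tau\sqrt S$. Otherwise it follows from $M\le2\tau^{-2/(2\beta+1)}$.

Let $C$ be the constant in Proposition~\ref{prop:upper}. Choose $n=\lfloor cS\rfloor$, with $0<c\le1$ so small that $e^{Cn}M^C\le T$ for large $T$. Choose $C_0$ so large that $(nM)^C\le S^{C_0/2}\le A^{1/2}$. For a small $c'>0$, set
\[
k_1=\lfloor c'\kappa_0\rfloor,\qquad k_2=\lfloor c'\log K\rfloor .
\]
For small $c'$, both are at most $n$, and $324^{k_2}\le K^{1/2}\le A^{1/2}$. Write $x=S/a\ge1$. The function $k\mapsto k\log(30S/k)$ is increasing on $(0,S]$, so
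\[
\log B_{k_1}\le c'a\,\frac{\log\bigl(30x\log(ex)/c'\bigr)}{\log(ex)}\le c'a\bigl(2+\log(30/c')\bigr).
\]
Thus $B_{k_1}^C\le A^{1/2}$ for small $c'$.

Apply Proposition~\ref{prop:upper} with $k=\max\{k_1,k_2\}$, using (a) if $k_1\ge k_2$ and (b) otherwise. All three budgets are respected, and $k+1\ge c'\kappa/2$. By \eqref{eq:upper} and \eqref{eq:balance}, the error is $O(\Psi)$.

\step{2}{The lower bound}
For a large absolute constant $C'$, put
\[
k=\lceil C'\kappa\rceil,\qquad m=\bigl\lceil2^{26}(e+S/k)\bigr\rceil,\qquad n=km,\qquad M=\bigl\lfloor\min\{S,\tau^{-2/(2\beta+1)}\}\bigr\rfloor .
\]
Then $2^{26}S\le n\lesssim S$ and $1\le M\le n$. The first two conditions in \eqref{eq:hyp} hold, because $\kappa\ge\log K+1$.

For the third, note that $k\mapsto k\log(e+S/k)$ is increasing. For $x\ge1$,
\[
\log(ex)\le2\log(e+x)\le2(1+\log C')\log(e+x/C').
\]
Since $k\ge C'\kappa_0$ and $\kappa_0\le a$,
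\[
k\log m\ge C'\kappa_0\log\Bigl(e+\frac S{C'a}\Bigr)\ge\frac{C'a}{2(1+\log C')}\ge88a
\]
for large $C'$. For large $T$ we have $n\le S^2\le A$ and $C_*\le A$. Therefore $m^{k/8}\ge A^{11}\ge C_*A^4n^6$.

Apply Proposition~\ref{prop:lower} with $s=\min\{c_*,1/200\}\,n^{-\alpha}k^{-1/2}$. Then $s\asymp\tau$ and $200s\le\tau$. For finite $\beta$, the resulting operator satisfies
\[
\Bigl(\sum_\ell\ell^{2\beta}\langle G^+(u),\psi_\ell\rangle^2\Bigr)^{1/2}\le200\,s\,M^{\beta+1/2}\le1 .
\]
For $\beta=\infty$ we have $M=1$ and $\|G^+(u)\|\le1$. In both cases $G^+\in\cG_\beta$, and
\[
\cE_\beta(A,T,K)\ge\tfrac12s\sqrt M\gtrsim\tau\min\bigl\{\sqrt S,\ \tau^{-1/(2\beta+1)}\bigr\}=\Psi .
\]
This proves the theorem. \qed

\section{Additional Material}\label{s:additional}

\paragraph{A head as a single expert.}
Given a head of total size $T$, evaluate all of its blocks. Pairwise comparisons of scores give the indicator of each routing decision, using $O(T^2)$ gates in all. Products along paths give the indicators of the cells. Multiply the gates of each expert by the indicator of its cell and add the results. This represents the head as one expert of size $O(T^2)$.

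\paragraph{Several heads as one head.}
Consider a sum of $K$ heads with $\Act\le A$ and $\Dist\le T$, without assuming \eqref{eq:cancel}. Replace each leaf of the first tree by a copy of the second tree, and continue in this way. At each final leaf, place the sum of the $K$ selected experts. The resulting head has active size at most $A$ and at most $T^K$ leaves, hence total size at most $AT^K\le T^{K+1}$. For bounded $K$ this changes $\log T$ by a constant factor. Theorem~\ref{thm:main} therefore holds for bounded $K$ without \eqref{eq:cancel}.

\end{document}
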